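# The Optimal Prefactor of Sticky Coupling for Independent Replicas of a Periodic Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sticky coupling estimates a transport coefficient with asymptotic variance $O(1/|\eta|)$, where $\eta$ is the strength of the forcing. We determine how much this can be improved by coupling $N$ independent perturbed particles jointly to $N$ independent reference particles. We consider continuous-time diffusions on a torus, with additive noise, trigonometric polynomial drift and nonzero mobility, and all trigonometric observables up to a fixed, sufficiently large degree. Over all co-adapted couplings, the optimal prefactor of $1/|\eta|$ in the variance per particle is $\exp(-\Theta(\log^2N))$. If each particle is coupled to a single partner, however chosen, the prefactor stays bounded away from zero. Keeping the variance per particle bounded as $\eta\to0$ takes $\exp(\Theta(\sqrt{\log(1/|\eta|)}))$ particles, and a Markovian coupling achieves this without any contractivity assumption.

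## 1 Introduction

A transport coefficient is the derivative of a steady-state average with respect to the strength $\eta$ of a forcing. Its finite difference estimator has asymptotic variance of order $\eta^{-2}$. Darshan, Eberle and Stoltz [1, 2] use a coupled copy of the unforced dynamics as a control variate. Synchronous coupling gives a bounded variance when the drift is contractive. When it is contractive only at infinity, the sticky coupling of [3, 4] gives $O(1/|\eta|)$.

The talk [1] closes with a concern and a proposal. The concern is that the prefactor of $1/|\eta|$ probably deteriorates in high dimension. The proposal, for particle systems, is to couple each particle to the one with the same label, or to the nearest one, in the other system.

We study this question for $N$ identical non-interacting particles on a torus $\mathbb T^d$. These can equally be read as $N$ replicas of any system with configuration space $\mathbb T^d$. We normalize the variance so that independent repetition gains nothing. Under the assumptions stated in the abstract, we obtain the following for the variance summed over the observables.

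| Class of couplings | Optimal prefactor of $1/\lvert\eta\rvert$ as $\eta\to0$ | Particles needed for bounded variance |
|---|---|---|
| One partner per particle | $\Theta(1)$ | at least $c/\lvert\eta\rvert$ |
| All co-adapted couplings | $\exp(-\Theta(\log^2N))$ | $\exp(\Theta(\sqrt{\log(1/\lvert\eta\rvert)}))$ |

The rate $1/|\eta|$ is thus optimal for each fixed $N$, but its prefactor can decay faster than any power of $N$.

Both bounds come from one mechanism. The noise driving the Fourier modes of the empirical measure up to frequency $k$ has a covariance determined by the modes up to frequency $2k$. Two systems can share this noise accurately if and only if their modes up to $2k$ are close. There are about $\log N$ octaves above the interparticle scale, and each contributes a power of $N$.

To our knowledge, $O(1/|\eta|)$ is the best available bound for co-adapted couplings without a contraction hypothesis, and no lower bound over couplings has been published. See the review [6], and [7] for recent contraction criteria for synchronous coupling.

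The closest ideas to ours are due to Cornalba and Fischer. In [8] they use recursively that the noise covariance is linear in the empirical measure, and obtain weak approximations of every polynomial order in $1/N$. In [9] they couple discretizations of the Dean–Kawasaki equation through Fourier modes. The dependence of synchronous coupling on the chosen square root of the diffusion matrix is discussed in [10, 11]. Our mixtures of reflection and synchronous couplings, and our concave distance functions, come from [3, 5]. In contrast with [12], the replicas within each of our systems remain independent. Estimators that are not coupled finite differences, such as those of [13, 14], lie outside our lower bounds.

**Outline.** Section 2 gives the setting and the results. Section 3 expresses the variance through Fourier modes, and Section 4 proves the lower bounds. Sections 5 and 6 construct a synchronous and a sticky coupling of the modes. Section 7 lists what remains open.

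## 2 Linear Response for Replicated Dynamics

### 2.1 Dynamics and Assumptions

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For $1\le i\le N$, consider
$$dX^i_t=(b+\eta F)(X^i_t)\,dt+\sqrt2\,dW^i_t,\qquad dY^i_t=b(Y^i_t)\,dt+\sqrt2\,d\widetilde W^i_t,\tag{1}$$
with an arbitrary deterministic initial condition $X_0=Y_0$. A time change reduces any other temperature to this one.

For $l\in\mathbb Z^d$, put $e_l(x)=e^{\mathrm il\cdot x}$ and $\|l\|=\max_a|l_a|$. Let $\Lambda_k=\{l:0<\|l\|\le k\}$. Degrees of trigonometric polynomials refer to $\|l\|$.

**Assumption 1.** The drift $b$ is a trigonometric polynomial of degree at most $r$, and $F$ is smooth.

Let $\mathcal L_\eta=(b+\eta F)\cdot\nabla+\Delta$, with invariant probability measure $\nu_\eta$, and let $P_t=e^{t\mathcal L_0}$. We use three standard facts about elliptic diffusions on a torus, for $|\eta|\le1$.

- The transition density at time $1$, relative to normalized Lebesgue measure, takes values in $[2\gamma_0,1/(2\gamma_0)]$ for some $\gamma_0>0$.
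- For smooth $R$, the average $\nu_\eta(R)$ is smooth in $\eta$. The centered solution of $-\mathcal L_\eta\widetilde R_\eta=R-\nu_\eta(R)$ is Lipschitz in $\eta$ for the $C^1$ norm.
- The semigroup satisfies
$$\|P_t\phi-\nu_0(\phi)\|_{C^2}\le Ce^{-ct}\|\phi\|_{C^2}.\tag{2}$$

**Assumption 2.** The mobility is nonzero: the mean velocity $J(\eta)=\nu_\eta(b+\eta F)$ satisfies $J'(0)\neq0$.

This holds whenever $b$ is a gradient and $F$ is a nonzero constant. In that case $F\cdot J'(0)=\nu_0(|F+\nabla\psi|^2)>0$, where $-\mathcal L_0\psi=F\cdot b$.

### 2.2 Coupling Based Estimator

A coupling is *co-adapted* if $W$ and $\widetilde W$ are standard Brownian motions in $\mathbb R^{Nd}$ for a common filtration $(\mathcal F_t)$. Their covariation is then $\mathsf C_t\,dt$, for a matrix with $\|\mathsf C_t\|\le1$.

We call it a *pairing coupling* if $\mathsf C_t$ has at most one nonzero $d\times d$ block in each block row and each block column. Partners may change with time and depend on the whole past. This class contains componentwise couplings and couplings along any one-to-one matching of nearby particles.

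The estimator of $\alpha_R=\partial_\eta\nu_\eta(R)|_{\eta=0}$ and its asymptotic variance per particle are
$$\widehat\Psi_T(R)=\frac1{\eta NT}\sum_{i=1}^N\int_0^T\big[R(X^i_t)-R(Y^i_t)\big]dt,\qquad \sigma^2(R)=\limsup_{T\to\infty}NT\operatorname{Var}\widehat\Psi_T(R).$$
The expectation of $\widehat\Psi_T(R)$ does not depend on the coupling, so only the variance is at stake.

Fix $p\ge7r+4d+6$ and set
$$V=\sum_{l\in\Lambda_p}\sigma^2(e_l).$$
Let $V_N(\eta)$ be the infimum of $V$ over co-adapted couplings, and $V_N^{\rm pair}(\eta)$ its infimum over pairing couplings. The couplings may depend on $\eta$.

**Notation.** We write $\ell=\max\{4,\log N\}$. The positive constants $c,C,\eta_\star,N_0$ depend only on $d,b,F,p$, and $c,C$ may change from line to line. We take $\eta_\star\le1$. The distance between $X_t$ and $Y_t$ in $(\mathbb T^d)^N$ is denoted by $|Z_t|$.

### 2.3 Quantitative Results

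In the following statements, Assumptions 1 and 2 hold, $N\ge1$ and $0<|\eta|\le\eta_\star$.

**Theorem 1.** The optimal co-adapted variance satisfies
$$\frac{e^{-C\ell^2}}{|\eta|}\le1+V_N(\eta)\le C\left(1+\frac{e^{-c\ell^2}}{|\eta|}\right).$$

**Theorem 2.** The optimal variance over pairing couplings satisfies
$$c\min\left\{\frac1{|\eta|},\frac1{N^2\eta^2}\right\}\le1+V^{\rm pair}_N(\eta)\le\frac C{|\eta|}.$$

The next result gives explicit constants in the exponent. Set $\kappa_N=\exp\big(-\ell^2/(2d\log2)\big)$.

**Theorem 3.**

(i) If $|\eta|\ge e^{-\ell^3}$, then $1+V_N(\eta)\ge e^{-C\ell\log\ell}\kappa_N/|\eta|$.

(ii) There is a Markovian coupling, whose noise coefficients are Lipschitz and independent of $\eta$, with $V\le C+e^{C\ell\log\ell}\kappa_N/\eta^2$.

The upper bounds do not use Assumption 2, and the couplings attaining them do not depend on the observables.

**Corollary 4.** Let $N=N(\eta)$ satisfy $\ell^2/\log(1/|\eta|)\to s$ as $\eta\to0$. If $s<2d\log2$, then
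$$V_N(\eta)\ge|\eta|^{-1+s/(2d\log2)+o(1)}.$$
If $s>4d\log2$, then $V_N(\eta)$ is bounded.

*Proof.* For the first claim, use Theorem 3(i) when $|\eta|\ge e^{-\ell^3}$. Otherwise $\ell^2\le\log^{2/3}(1/|\eta|)$, and Theorem 1 applies. The second claim follows from Theorem 3(ii). ∎

## 3 Variance of Coupling Based Estimators

Throughout this section the co-adapted coupling is arbitrary.

### 3.1 The Noise Mismatch

Let $\mu^X_t,\mu^Y_t$ be the two empirical measures and $\rho_t=\mu^X_t-\mu^Y_t$. For a complex vector field $v$ on $\mathbb T^d$, put $\mathbf v(x)=N^{-1/2}(v(x^i))_{i\le N}$ and
$$dM_t(v)=\mathbf v(X_t)\cdot dW_t-\mathbf v(Y_t)\cdot d\widetilde W_t.$$
The rate of quadratic variation of this martingale is
$$q_t(v)=|\mathbf v(X_t)|^2+|\mathbf v(Y_t)|^2-2\operatorname{Re}\mathbf v(X_t)^*\mathsf C_t\mathbf v(Y_t).$$
Its square root is a seminorm in $v$. It is at most $2\|v\|_\infty$, and it depends only on the values of $v$ at the $2N$ particles.

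The total quadratic variation of $W-\widetilde W$ has rate $2\operatorname{tr}(\mathrm{Id}-\mathsf C_t)$. Writing $dM=\mathbf v(X)\cdot d(W-\widetilde W)+(\mathbf v(X)-\mathbf v(Y))\cdot d\widetilde W$ therefore gives
$$q_t(v)\le C\|v\|_{C^1}^2\mathcal A_t,\qquad \mathcal A_t:=\min\big\{1,\operatorname{tr}(\mathrm{Id}-\mathsf C_t)+|Z_t|^2/N\big\}.\tag{3}$$
For a pairing coupling, choose a permutation $\pi$ such that the blocks $\mathsf C^i$ in positions $(i,\pi(i))$ include all the nonzero blocks. The same argument, applied to each pair, gives
$$q_t(v)\le C\|v\|^2_{C^1}\mathcal D_t,\qquad \mathcal D_t:=\frac1N\sum_i\Big[\operatorname{tr}(\mathrm{Id}-\mathsf C^i)+\operatorname{dist}(X^i_t,Y^{\pi(i)}_t)^2\Big].\tag{4}$$

For smooth $\phi$, Itô's formula yields
$$\rho_t(\phi)=\rho_0(P_t\phi)+\eta\int_0^t\mu^X_s(F\cdot\nabla P_{t-s}\phi)\,ds+\sqrt{\frac2N}\int_0^tdM_s(\nabla P_{t-s}\phi).\tag{5}$$

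For a bounded process $f$, write
$$\langle f\rangle=\lim_j\frac1{T_j}\int_0^{T_j}\mathbb Ef_t\,dt,$$
where $T_j\to\infty$ is chosen so that the countably many averages below exist. Every sequence tending to infinity has such a subsequence. For $l\ne0$, let $v_l=\nabla e_l/|l|$, and define
$$S_l=\langle|\rho(e_l)|^2\rangle,\qquad Q_l=\langle q(v_l)\rangle,\qquad S(k)=\sum_{l\in\Lambda_k}S_l,\qquad Q(k)=\sum_{l\in\Lambda_k}Q_l,$$
$$q^*_t=\sum_{l\neq0}e^{-\|l\|}q_t(v_l),\qquad Q_*=\langle q^*\rangle.$$
We set $S_0=0$, since $\rho_t(1)=0$.

**Lemma 5.** For a trigonometric polynomial $R$,
$$q_s(\nabla P_tR)\le C_Re^{-ct}q^*_s,\qquad q_s(\nabla\widetilde R_0)\le C_Rq^*_s.$$

*Proof.* Let $u=P_tR-\nu_0(R)$ and $\varpi_l=e^{4\min\{\|l\|,n\}}$. The drift couples only frequencies at distance at most $r$, and their weights differ by a factor at most $e^{4r}$. Hence, uniformly in $n$,
$$\frac d{dt}\sum_l\varpi_l|\hat u_l|^2\le\sum_l\big(C(1+|l|)-2|l|^2\big)\varpi_l|\hat u_l|^2\le-\sum_l\varpi_l|\hat u_l|^2+C\|u\|_{L^2}^2.$$
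Apply (2) and Gronwall's lemma, and let $n\to\infty$. This gives $|\hat u_l|\le C_Re^{-ct-2\|l\|}$. Since $q_s(\nabla u)^{1/2}\le\sum_l|l||\hat u_l|q_s(v_l)^{1/2}$, the first bound follows by Cauchy–Schwarz. The second follows from $\widetilde R_0=\int_0^\infty u\,dt$. ∎

**Lemma 6.** For every averaging sequence, $Q(p-r)\le C\eta^2(1+V)$. Conversely, $\eta^2V\le C(\eta^2+\sup Q_*)$, where the supremum is over averaging sequences.

*Proof.* Apply Itô's formula to $\mu^X_t(\widetilde R_\eta)-\mu^Y_t(\widetilde R_0)$. Up to a deterministic term and a bounded term, $\int_0^T\rho_t(R)\,dt$ equals
$$\sqrt{2/N}\,\big(M_T(\nabla\widetilde R_0)+M'_T\big).$$
The martingale $M'$ comes from $\nabla(\widetilde R_\eta-\widetilde R_0)$, so $\mathbb E|M'_T|^2\le C_R\eta^2T$. Thus
$$|\eta|\big(NT\operatorname{Var}\widehat\Psi_T(R)\big)^{1/2}=\Big(\frac2T\int_0^T\mathbb Eq_t(\nabla\widetilde R_0)\,dt\Big)^{1/2}+O_R\big(|\eta|+\sqrt{N/T}\big).$$
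For the first claim, take $R=-\mathcal L_0e_l$ with $l\in\Lambda_{p-r}$. It has degree at most $p$, so $\sigma^2(R)\le CV$. For the second, take $R=e_l$ and use Lemma 5. ∎

**Lemma 7.** For every $l\ne0$,
$$\Big|S_l-\frac{Q_l}N\Big|\le\frac C{|l|}\Big(\eta^2+\sum_{\|m\|\le r}S_{l+m}\Big).\tag{6}$$
Moreover, $S(k)\le C_k(\eta^2+Q_*/N)$ for each fixed $k$.

*Proof.* The bounded process $|\rho_t(e_l)|^2/(2|l|^2)$ has drift
$$-|\rho_t(e_l)|^2+\frac{q_t(v_l)}N+\frac1{|l|}\operatorname{Re}\Big(\overline{\rho_t(e_l)}\big[\rho_t(b\cdot v_l)+\eta\,\mu^X_t(F\cdot v_l)\big]\Big).$$
This drift has average zero, which gives (6). The last claim follows from (5), Itô's isometry and Lemma 5. ∎

### 3.2 Gram Matrices

Let $n_k=|\Lambda_k|$. List the real fields $\sqrt2\operatorname{Re}v_l$ and $\sqrt2\operatorname{Im}v_l$, for one $l$ in each pair $\pm l$, in order of increasing $\|l\|$. They are orthonormal for normalized Lebesgue measure.

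Let $A_k(x)$ be the $Nd\times n_k$ matrix whose columns are the vectors $\mathbf v(x)$ of the first $n_k$ fields. Put $G_k=A_k^\top A_k$, so that $\|G_k\|\le\operatorname{tr}G_k=n_k$. A unitary change of basis gives
$$\|G_k(X_t)-G_k(Y_t)\|_{\rm HS}^2=\sum_{l,m\in\Lambda_k}\frac{(l\cdot m)^2}{|l|^2|m|^2}\,|\rho_t(e_{l+m})|^2.\tag{7}$$

**Lemma 8.** Let $t\ge1$, and let $G$ be $G_k(X_t)$ or $G_k(Y_t)$. Conditionally on $\mathcal F_{t-1}$,
$$\mathbb P\big(\operatorname{spec}G\not\subset[\gamma_0,1/\gamma_0]\big)\le2n_ke^{-cN/n_k},\qquad \mathbb P\big(\|G\|>C\ell^4(1+k^d/N)\big)\le n_ke^{-\ell^4}.$$

*Proof.* We use the matrix Chernoff inequality [15, Theorem 1.1]. It concerns a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\varrho$, whose mean has extreme eigenvalues $\mu_\pm$. For $s\in(0,1]$,
$$\mathbb P(\lambda_{\min}\le s\mu_-)\le n\,(e^{s-1}s^{-s})^{\mu_-/\varrho}.$$
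For $s\ge1$, the same bound with $\mu_+$ holds for $\mathbb P(\lambda_{\max}\ge s\mu_+)$.

Given $\mathcal F_{t-1}$, the particles of one system are independent, with densities in $[2\gamma_0,1/(2\gamma_0)]$. So $\mu_\pm$ lie in this interval, and $\varrho=n_k/N$. Take $s=1/2$ and $s=2$ for the first bound. Take $s\mu_+=C\ell^4(1+k^d/N)\ge e^2\mu_+$ for the second. ∎

## 4 Lower Bounds

### 4.1 A Winding Obstruction

We may assume $J_1'(0)\ne0$. Let $\psi_\eta$ be the centered solution of $-\mathcal L_\eta\psi_\eta=b_1+\eta F_1-J_1(\eta)$, which is the corrector of periodic homogenization. Put $w=\mathbf e_1+\nabla\psi_0$, where $\mathbf e_1$ is the first coordinate vector. Let $\mathcal W_t$ be the $1$-Wasserstein distance between $\mu^X_t$ and $\mu^Y_t$.

**Lemma 9.** There is $c_1>0$ such that every co-adapted coupling satisfies
$$\langle\mathcal W\rangle+|\eta|\ge c_1/N\qquad\text{or}\qquad\langle q(w)\rangle+\eta^2\ge c_1|\eta|.$$

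*Proof.* The angle
$$\Theta=\sum_i\big[X^i_1+\psi_\eta(X^i)-Y^i_1-\psi_0(Y^i)\big]\pmod{2\pi}$$
does not depend on the labels. An optimal matching therefore gives
$$1-\cos\Theta\le\operatorname{dist}(\Theta,2\pi\mathbb Z)\le CN(\mathcal W+|\eta|).$$
If the first alternative fails and $c_1$ is small, then $\langle\cos\Theta\rangle\ge1/2$.

The drift of $\Theta$ is the constant $N(J_1(\eta)-J_1(0))$. Its quadratic variation has rate at most $4Nq(w)+CN\eta^2$. Averaging Itô's formula for $\sin\Theta$ gives
$$|J_1(\eta)-J_1(0)|\,\langle\cos\Theta\rangle\le2\langle q(w)\rangle+C\eta^2.$$
For small $\eta_\star$, Assumption 2 gives the second alternative. ∎

*Proof of the lower bound in Theorem 2.* For a pairing coupling, the pair $(i,\pi(i))$ contributes $2(1-s\cos kz)/N$ to $q_t(v_{k\mathbf e_a})$. Here $s=\mathsf C^i_{aa}\in[-1,1]$, and $z\in[-\pi,\pi]$ is the difference of the $a$-th coordinates. We have
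$$(1-s\cos z)+(1-s\cos2z)\ge c\,(1-s+z^2).$$
Indeed, both sides are affine in $s$. The left side is at least $2z^2/\pi^2$ at $s=1$, and at least $7/8$ at $s=-1$.

Hence $\mathcal D_t\le C\sum_{l\in\Lambda_2}q_t(v_l)$. By (4) and Lemma 6,
$$\langle\mathcal W\rangle^2+\langle q(w)\rangle\le CQ(2)\le C\eta^2(1+V).$$
Lemma 9 concludes the proof. ∎

For general couplings, higher frequencies are needed to detect the winding.

**Lemma 10.** There is an integer $C_1$ such that, with $\widetilde S(k)=S(k)+k^d\eta^2$,
$$|\eta|\le C\big(N^2\widetilde S(C_1N)+Q_*\big).$$

*Proof.* Summing (6) gives
$$Q(k)\le CN\widetilde S(k+r).\tag{8}$$

By Jackson's theorem, a $1$-Lipschitz function is within $C/k$ of a trigonometric polynomial of degree $k$. After subtracting a constant, this polynomial has bounded $L^2$ norm. Hence $\langle\mathcal W\rangle\le C/k+CS(k)^{1/2}$. For large $C_1$, the first alternative of Lemma 9 therefore implies $\widetilde S(C_1N)\ge c/N^2$, which suffices.

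For the second alternative, we express $\mathbf e_1$ through the fields $v_l$ at the particle positions. At a fixed time, consider
$$\prod_i\big(1-\cos(x_1-X^i_1)\big)\big(1-\cos(x_1-Y^i_1)\big)=\sum_{|j|\le2N}a_je^{\mathrm ijx_1}.$$
This polynomial is nonnegative and nonzero, so $a_0>0$ and $|a_j|\le a_0$. It vanishes at all the particles. At these points, therefore,
$$\mathbf e_1=-\sum_{j\ne0}\frac{a_j}{a_0}e^{\mathrm ijx_1}\mathbf e_1.$$
Each $e^{\mathrm ijx_1}\mathbf e_1$ is a unimodular multiple of $v_{j\mathbf e_1}$. Thus $q_t(\mathbf e_1)\le4N\sum_{l\in\Lambda_{2N}}q_t(v_l)$. With Lemma 5 for $\psi_0$, we obtain $\langle q(w)\rangle\le8NQ(2N)+CQ_*$. Apply (8), taking $C_1\ge2+r$. ∎

### 4.2 Propagation to High Frequencies

**Proposition 11.** Put $\mathcal V=\eta^2(1+V)$. Every co-adapted coupling satisfies
$$\widetilde S(k)+Q(k)\le(2k)^{C\ell}\,\mathcal V\qquad(k\ge1).\tag{9}$$
If $|\eta|\ge e^{-\ell^3}$, it also satisfies
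$$\widetilde S(C_1N)\le e^{C\ell\log\ell}\kappa_N^{-1}\,\mathcal V.\tag{10}$$

*Proof.* **Step 1: close noises have close covariances.** The matrix $\begin{pmatrix}\mathrm{Id}&\mathsf C_t\\\mathsf C_t^\top&\mathrm{Id}\end{pmatrix}$ is positive semidefinite. So there are linear isometries $\mathsf J,\widetilde{\mathsf J}:\mathbb R^{Nd}\to\mathbb R^{2Nd}$ with $\mathsf J^\top\widetilde{\mathsf J}=\mathsf C_t$.

Put $\mathsf A=\mathsf JA_k(X_t)$ and $\widetilde{\mathsf A}=\widetilde{\mathsf J}A_k(Y_t)$. Then $\|\mathsf A-\widetilde{\mathsf A}\|^2_{\rm HS}=\sum_{l\in\Lambda_k}q_t(v_l)$, and
$$G_k(X_t)-G_k(Y_t)=\mathsf A^\top(\mathsf A-\widetilde{\mathsf A})+(\mathsf A-\widetilde{\mathsf A})^\top\widetilde{\mathsf A}.$$
Whenever both Gram matrices have norm at most $\Gamma$, it follows that
$$\|G_k(X_t)-G_k(Y_t)\|^2_{\rm HS}\le4\Gamma\sum_{l\in\Lambda_k}q_t(v_l).\tag{11}$$

**Step 2: counting.** Let $k\ge2\sqrt d$, $1\le u\le k$ and $k<\|h\|\le2k-u$. At least $cu^d$ lattice points $l$ satisfy
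$$\|l-h/2\|\le\max\{1/2,\,u/(4\sqrt d)\}.$$
For each of them, $|l-h/2|\le|h|/4$. Both $l$ and $m=h-l$ lie in $\Lambda_k$, and $l\cdot m\ge\frac35|l||m|$. Under the condition of Step 1, (7) and (11) give
$$\sum_{k<\|h\|\le2k-u}|\rho_t(e_h)|^2\le\frac{C\Gamma}{u^d}\sum_{l\in\Lambda_k}q_t(v_l).\tag{12}$$

**Step 3: iteration.** Let $k_0=3r+2d+3$, so that $2k_0\le p-r$. Use the terms $(l,m)=(2h,-h)$ in (7), together with (11) and Lemma 6. They give $S(k_0)\le CQ(2k_0)\le C\mathcal V$, so $\widetilde S(k_0)\le C\mathcal V$.

Given $k_j$, set $k=k_j-r$, $u=\lceil k/\ell\rceil$ and $k_{j+1}=2k-u$. Since $\ell\ge4$,
$$k_{j+1}-(3r+2)\ge(2-1/\ell)\big(k_j-(3r+2)\big).$$
The sequence is therefore increasing, and $k_j\ge(2-1/\ell)^j$.

The choice $\Gamma=n_k$ is always admissible. With it, (12) and (8) yield
$$\widetilde S(k_{j+1})\le C\ell^dN\,\widetilde S(k_j)\le e^{C\ell}\widetilde S(k_j).$$
Any frequency $k+r$ is reached within $C\log(2k)$ steps. Together with (8), this proves (9).

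For (10), take $\Gamma=C\ell^4(1+k^d/N)$. By Lemma 8, the exceptional event contributes at most $Ck^{2d}e^{-\ell^4}$ to the average of the left side of (12). When $k\le C_1N$ and $|\eta|\ge e^{-\ell^3}$, this is at most $Ck^d\eta^2$.

Reaching $C_1N$ takes at most $C\ell$ steps, during which $k_j\ge c2^j$. At each of these steps,
$$\widetilde S(k_{j+1})\le C\ell^{d+4}\max\{1,N2^{-dj}\}\,\widetilde S(k_j).$$
Finally,
$$\sum_{j\ge0}(\log N-dj\log2)_+\le\frac{\ell^2}{2d\log2}+\ell,$$
which proves (10). ∎

*Proof of the lower bound in Theorem 1 and of Theorem 3(i).* By (9),
$$Q_*\le\sum_{k\ge1}e^{-k}(2k)^{C\ell}\mathcal V\le e^{C\ell\log\ell}\mathcal V.$$
Lemma 10 and (9) give $|\eta|\le e^{C\ell^2}\mathcal V$. When $|\eta|\ge e^{-\ell^3}$, Lemma 10 and (10) give $|\eta|\le e^{C\ell\log\ell}\kappa_N^{-1}\mathcal V$. ∎

## 5 Synchronous Coupling of Fourier Modes

Let $N\ge N_0$, put $g=\lceil\ell^3\rceil$, and choose an integer $K$ with $g\le K\le(N/\ell^4)^{1/d}$. Write $A=A_K$, $G=G_K$ and $n=n_K$. Set
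$$I=\lfloor\log_2(K/g)\rfloor,\qquad\kappa(K)=2^{-dI(I-1)/2}.$$
Note that $\kappa(K)\ge\kappa_N\ge e^{-g}$.

Let $\mathcal G$ be the set of symmetric matrices with spectrum in $[\gamma_0,1/\gamma_0]$. Call a configuration $x$ *good* if $G(x)\in\mathcal G$. For $N_0$ large, Lemma 8 gives
$$\mathbb P(X_t\text{ or }Y_t\text{ is not good}\mid\mathcal F_{t-1})\le4ne^{-c\ell^4}\le\kappa(K),\qquad t\ge1.\tag{13}$$

### 5.1 Construction

Define the cutoff angle
$$\chi(x)=\frac\pi2\Big(1-\frac2{\gamma_0}\operatorname{dist}(G(x),\mathcal G)\Big)_+,$$
with the distance taken in operator norm.

Where $\chi>0$, the spectrum of $G$ lies in $[\gamma_0/2,2/\gamma_0]$. There, let $G=\mathsf T^\top\mathsf T$ be the Cholesky factorization, with $\mathsf T$ upper triangular. The matrix $U=A\mathsf T^{-1}$ has orthonormal columns. Put
$$\Pi=(1-\cos\chi)UU^\top,\qquad\Sigma=\big(\mathrm{Id}-\Pi,\ \sin\chi\,U\big).$$
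Where $\chi=0$, put $\Pi=0$ and $\Sigma=(\mathrm{Id},0)$. In both cases $\Sigma\Sigma^\top=\mathrm{Id}$.

A *mode coupling* is a coupling of the form
$$dW=\Sigma(X)\,d(B,\xi),\qquad d\widetilde W=\Sigma(Y)\,d(\widetilde B,\xi),\tag{14}$$
where $(B,\xi)$ and $(\widetilde B,\xi)$ are $(\mathcal F_t)$-Brownian motions in $\mathbb R^{Nd}\times\mathbb R^n$. It is co-adapted by Lévy's theorem. The noise $\xi$ is always shared, while the coupling of $B$ and $\widetilde B$ is free. We call the mode coupling *synchronous* when $\widetilde B=B$.

**Lemma 12.** There is a constant $C_2\ge1$ such that, with $\lambda=C_2K^{3d+2}/N$, the following hold.

(a) $\|\Sigma(x)-\Sigma(y)\|_{\rm HS}^2\le\lambda\operatorname{dist}(x,y)^2$.

(b) $|\Pi(x)z|\le C|A(x)^\top z|$. If $z$ is supported on one particle, then $|\Pi(x)z|^2\le\lambda|z|^2$.

(c) Under any mode coupling, whenever $X_t$ and $Y_t$ are good,
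$$\sum_{l\in\Lambda_k}q_t(v_l)\le C_2k^d\sum_{l\in\Lambda_{2k}}|\rho_t(e_l)|^2\qquad\text{for all }k\le K.\tag{15}$$

*Proof.* Differentiating $G=\mathsf T^\top\mathsf T$ gives
$$\mathsf T^{-\top}(dG)\mathsf T^{-1}=(d\mathsf T)\mathsf T^{-1}+\big((d\mathsf T)\mathsf T^{-1}\big)^\top.$$
The matrix $(d\mathsf T)\mathsf T^{-1}$ is triangular, so its Hilbert–Schmidt norm is at most that of the left side. The symmetric matrices with spectrum in $[\gamma_0/2,2/\gamma_0]$ form a convex set. On this set, the Cholesky map is therefore Lipschitz in Hilbert–Schmidt norm, with a constant independent of the dimension.

For (a), let $\delta=\|A(x)-A(y)\|_{\rm HS}$, so that $\delta^2\le dnK^2\operatorname{dist}(x,y)^2/N$. Since $\|A\|\le\sqrt n$, we have $|\chi(x)-\chi(y)|\le C\sqrt n\,\delta$. If both angles are positive, then $\|A\|\le C$ at both points, and $\|U(x)-U(y)\|_{\rm HS}\le C\delta$. As $\|U\|_{\rm HS}=\sqrt n$, in all cases $\|\Sigma(x)-\Sigma(y)\|_{\rm HS}\le Cn\delta$.

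For (b), use $|\Pi z|\le|U^\top z|\le C|A^\top z|$ where $\chi>0$. If $z$ is supported on one particle, then $|A^\top z|^2\le n|z|^2/N$.

For (c), note that $A^\top\Sigma=(0,\mathsf T^\top)$ at good configurations. The first $n_k$ columns of $\mathsf T$ form the Cholesky factor $\mathsf T_k$ of $G_k$, padded with zeros. The left side of (15) therefore equals
$$\|\mathsf T_k(X_t)-\mathsf T_k(Y_t)\|^2_{\rm HS}\le C\|G_k(X_t)-G_k(Y_t)\|^2_{\rm HS}.$$
Now apply (7). ∎

### 5.2 Propagation to Low Frequencies

**Proposition 13.** For any co-adapted coupling, let $\mathcal B_t=\mathcal A_t\mathbf 1_{\{(15)\text{ fails at time }t\}}$. Then
$$Q_*\le C\eta^2+N^C\big(\langle\mathcal B\rangle+\kappa(K)\langle\mathcal A\rangle\big).$$

*Proof.* Fix $k\ge1$ and put $\varpi_l=e^{-(\|l\|-k)_+}$. Multiply (6) by $\varpi_l$ and sum over $l\neq0$:
$$\sum_l\varpi_lS_l\le\frac1N\sum_l\varpi_lQ_l+C\sum_l\frac{\varpi_lS_l}{|l|}+Ck^d\eta^2.$$
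In the middle sum, the terms with $|l|\ge2C$ are absorbed on the left. By Lemma 7, the others contribute at most $C(\eta^2+Q_*/N)$, and $Q_*\le\sum_l\varpi_lQ_l$. Bounding $Q_l$ by (3) for $\|l\|>k+g$, we obtain
$$S(k)\le\frac CNQ(k+g)+Ck^d\eta^2+C(k+g)^{d+2}e^{-g}\langle\mathcal A\rangle.$$

For $k\le K$, (15) and (3) give $Q(k)\le C_2k^dS(2k)+Ck^{d+2}\langle\mathcal B\rangle$. Consequently,
$$Q(k)\le\frac{C_3k^d}N\,Q(2k+g)+Ck^{2d}\eta^2+N^C\big(\langle\mathcal B\rangle+e^{-g}\langle\mathcal A\rangle\big).\tag{16}$$

Start from $k_0\le g$ and put $k_{j+1}=2k_j+g$. Then $k_j\le2^{j+1}g$, so (16) applies for $j<I$. For $N_0$ large, the coefficients satisfy
$$\frac{C_3k_j^d}N\le C_3\ell^{-4}\,2^{-d(I-1-j)}\le\tfrac12\,3^{-2d}\,2^{-d(I-1-j)}.$$
Their product is at most $\kappa(K)$, and $Q(k_I)\le N^C\langle\mathcal A\rangle$ by (3).

In the iterated inequality, the first term in $\eta^2$ is $Ck_0^{2d}\eta^2$. The second is at most $Cg^{3d}\eta^2/N\le C\eta^2$. Each later one is at most half its predecessor, because $k_{j+1}\le3k_j$ for $j\ge1$. Hence
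$$Q(k_0)\le Ck_0^{2d}\eta^2+N^C\big(\langle\mathcal B\rangle+\kappa(K)\langle\mathcal A\rangle\big).$$
To conclude, use $Q_*\le\sum_{k\le g}e^{-k}Q(k)+Cg^{d+2}e^{-g}\langle\mathcal A\rangle$. ∎

*Proof of Theorem 3(ii).* The synchronous mode coupling solves an SDE with Lipschitz coefficients. It satisfies $\langle\mathcal A\rangle\le1$. It also satisfies $\langle\mathcal B\rangle\le\kappa(K)$, by (13) and Lemma 12(c). Thus
$$Q_*\le C\eta^2+N^C\kappa(K).\tag{17}$$
For $K=\lfloor(N/\ell^4)^{1/d}\rfloor$, we have $I=\ell/(d\log2)-O(\log\ell)$. Hence $\kappa(K)\le e^{C\ell\log\ell}\kappa_N$, and Lemma 6 gives the result. For $N<N_0$, take $\widetilde W=W$ and use $Q_*\le C$. ∎

## 6 Sticky Coupling of Fourier Modes

The error in (17) does not vanish with $\eta$. To gain a factor $|\eta|$, we bring the two configurations together while continuing to share $\xi$.

Let $L\ge1$ bound both $\|F\|_\infty$ and the Lipschitz constant of $b$. Fix a smooth nondecreasing function $\varphi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

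Following [5], take independent Brownian motions $B',B''$, a unit vector $\mathbf n$ and an angle $\alpha\in[0,\pi/2]$. Their *mixture* is
$$dB=\cos\alpha\,dB'+\sin\alpha\,dB'',\qquad d\widetilde B=\cos\alpha\,dB'+\sin\alpha\,(\mathrm{Id}-2\mathbf n\mathbf n^\top)\,dB''.$$
Then $d(B-\widetilde B)=2\sqrt\omega\,\mathbf n\,d\beta$, where $\omega=\sin^2\alpha$ and $\beta$ is a scalar Brownian motion. All the couplings below concatenate SDEs with Lipschitz coefficients at stopping times that do not accumulate.

### 6.1 Componentwise Reflection

Let $D=2\pi\sqrt d$. Follow a continuous lift $z^i\in\mathbb R^d$ of $X^i-Y^i$, starting from a shortest one. Whenever $|z^i|=D$, replace it by a shortest lift, which has norm at most $D/2$.

Fix $\theta\in(0,1]$ and a continuous, piecewise smooth function $\vartheta_t\ge0$. Put $y_i=|z^i|-\vartheta_t$. In (14), couple $B^i$ and $\widetilde B^i$ by the mixture with
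$$\mathbf n_i=z^i/|z^i|,\qquad\alpha_i=\tfrac\pi2\varphi(y_i/\theta-1),$$
using independent noises for different $i$. Thus $\omega_i=0$ for $y_i\le2\theta$, and $\omega_i=1$ for $y_i\ge3\theta$.

Let $\bar L=LD$, and define
$$f(y)=\int_0^y\varphi(s/\theta)e^{-\bar Ls}\,ds,\qquad H=\sum_if(y_i).$$
The definitions give
$$|z^i|\le D\omega_i+\vartheta+3\theta,\qquad f'(y_i)\,\omega_i\ge e^{-\bar LD}\omega_i,\tag{18}$$
$$f(y_i)\le Cf'(y_i)(\theta+\omega_i),\qquad|z^i|^2\le Cf(y_i)+C(\vartheta+4\theta)^2.\tag{19}$$
The first bound in (19) uses the monotonicity of $\varphi$ when $y_i\le3\theta$. The second uses $f(y_i)\ge cy_i$ when $y_i\ge4\theta$.

**Lemma 14.** There is $C_4\ge1$ such that the following holds if $\theta\ge\max\{|\eta|,C_4\lambda\}$. The process $H$ has only downward jumps, and its drift is at most
$$\sum_if'(y_i)\Big[L(\vartheta+4\theta)-\dot\vartheta-\frac{\bar L}2\omega_i\Big]+N(\vartheta+4\theta)^2.\tag{20}$$
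The same holds for every $N\ge1$ if $\Sigma$ is replaced by $(\mathrm{Id},0)$ and $\lambda$ by $0$.

*Proof.* The jumps are downward because $f$ is nondecreasing. Write $d(W-\widetilde W)=d(B-\widetilde B)+d\mathcal E$, where
$$d\mathcal E=-\Pi(X)\,d(B-\widetilde B)+(\Sigma(X)-\Sigma(Y))\,d(\widetilde B,\xi).\tag{21}$$
Let $\epsilon_i$ be the rate of total quadratic variation of $\mathcal E^i$. By Lemma 12(a), (b) and (18),
$$\sum_i\epsilon_i\le8\lambda\sum_i\omega_i+2\lambda|Z|^2\le C\lambda\Big(\sum_i\omega_i+N(\vartheta+4\theta)^2\Big).$$

The Itô term of $f(y_i)$ is $f''(y_i)a_i^{\rm rad}+f'(y_i)a_i^{\rm tan}/|z^i|$. Here $a_i^{\rm rad}$ and $a_i^{\rm tan}$ are the radial and tangential variation rates of $W^i-\widetilde W^i$. We always have $a_i^{\rm tan}\le\epsilon_i$ and $f'(y_i)/|z^i|\le1/\theta$. For the radial term there are two cases.

- If $\omega_i=0$, then $a_i^{\rm rad}\le\epsilon_i$ and $f''(y_i)\le C/\theta$.
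- If $\omega_i>0$, then $a_i^{\rm rad}\ge2\omega_i-\epsilon_i$ and $f''(y_i)=-\bar Lf'(y_i)$.

So the drift of $f(y_i)$ is at most
$$f'(y_i)\big[L|z^i|+L|\eta|-\dot\vartheta-2\bar L\omega_i\big]+C\epsilon_i/\theta.$$
Sum over $i$, use (18), and choose $C_4$ large. ∎

*Proof of the upper bound in Theorem 2.* Take $\Sigma=(\mathrm{Id},0)$, $\vartheta=0$ and $\theta=|\eta|$. This is a pairing coupling. By (20) and (18), the nonnegative process $H$ has drift at most $CN|\eta|-c\sum_i\omega_i$. Thus $\langle N^{-1}\sum_i\omega_i\rangle\le C|\eta|$.

Since $\operatorname{tr}(\mathrm{Id}-\mathsf C^i)=2\omega_i$, (4) and (18) give $Q_*\le C|\eta|$. Apply Lemma 6. ∎

This also proves the upper bound of Theorem 1 for $N<N_0$.

### 6.2 Returning to the Diagonal

We now take $K=\lfloor N^a\rfloor$, for a small constant $a>0$, and put $\varepsilon=\kappa(K)^{1/3}$. Once $a$ is fixed and $N\ge N_0$,
$$c\ell^2\le\log(1/\varepsilon)\le C\ell^2.\tag{22}$$

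**Proposition 15.** One can choose $a$ and $N_0$ so that the following holds for $N\ge N_0$ and $|\eta|\le\varepsilon^2$. From any initial pair, a mode coupling reaches $|Z|\le\varepsilon/4$ in expected time at most $N^C$.

*Proof.* For small $a$ and large $N_0$, we have $C_4\lambda\le1$ and $N^{3/2}|\eta|\le\varepsilon/4$. The constants and exponents in Steps 1 and 2 do not depend on $a$.

**Step 1: reaching a polynomially small distance.** Use Lemma 14 with $\theta=C_4\lambda$, so that $1\le N\theta\le CK^{3d+2}$.

First take $\vartheta=0$. By (19) and (20), the drift of $H$ is at most $-cH+CN\theta$. Since $H\le ND$, we have $\mathbb EH_{t_1}\le CN\theta$ at a time $t_1=C\log N$.

Next take $\vartheta_t=4\theta(e^{2L(t-t_1)}-1)$ for a duration $(\log N)/(8L)$. Then $\dot\vartheta=2L(\vartheta+4\theta)$, and the drift of $H$ is at most $-cH+16N^{3/2}\theta^2$. At the end, (19) gives
$$\mathbb E|Z|^2\le CN\theta\,N^{-c/(8L)}+CN^{3/2}\theta^2\le CK^{6d+4}N^{-4\gamma_1}$$
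for some $\gamma_1\in(0,1/8]$. For small $a$ and large $N_0$, we thus have $|Z|\le N^{-\gamma_1}$ with probability at least $1/2$.

**Step 2: gaining a further power of $N$.** Suppose that $|Z|\le\zeta$, where $\varepsilon/4\le\zeta\le N^{-\gamma_1}$. We show that there is $\gamma_2>0$ such that $|Z|\le N^{-\gamma_2}\zeta$ can be reached within time $C\ell$, with probability at least $1/2$. We first let the drift damp the component $\Pi z$, and then remove the rest by reflection.

Restart the clock, and follow a continuous lift $z_t\in\mathbb R^{Nd}$ of $X_t-Y_t$, starting from a shortest one. Run the synchronous mode coupling until $t_2=\gamma\log N$, where $\gamma=\gamma_1/(10L)$. Lemma 12(a) gives $\frac d{dt}\mathbb E|z_t|^2\le5L\,\mathbb E|z_t|^2+LN\eta^2$, and
$$\mathbb E|z_t|^2\le2e^{5Lt}\zeta^2,\qquad\mathcal A_t\le2\lambda|z_t|^2.\tag{23}$$
For $l\in\Lambda_K$, combine (5) with (2), (3) and (23):
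$$\sqrt N\,\mathbb E|\rho_{t_2}(e_l)|\le CK^2\big(N^{-c\gamma}+N^{-1}+\sqrt\lambda\,N^{5L\gamma/2}\big)\zeta.$$
Taylor's formula gives
$$\Big|\sqrt N\rho_t(e_l)-N^{-1/2}\sum_i\nabla e_l(X^i_t)\cdot z^i_t\Big|\le CK^2N^{-1/2}|z_t|^2.$$
Write $x=X_{t_2}$ and $z=z_{t_2}$. Summing over $l$ and using Lemma 12(b), we obtain
$$\mathbb E|\Pi(x)z|\le CK^C\big(N^{-c\gamma}+N^{5L\gamma-1/2}\big)\zeta.\tag{24}$$

If $z=0$, we are done. If $|z|>1$, declare a failure; by (23), this has probability $o(1)$. Otherwise, condition on $\mathcal F_{t_2}$ and restart the clock. Reflect in the fixed direction $\mathbf n=z/|z|$:
$$d\widetilde B=(\mathrm{Id}-2\mathbf n\mathbf n^\top)\,dB,\qquad d\beta=\mathbf n\cdot dB,\qquad\beta_0=0.$$
Let $\tau$ be the minimum of $|z|^2$ and the first time at which $2\sqrt2\beta=-|z|$. By the reflection principle, this level is reached by time $|z|^2$ with probability $\mathbb P(|\mathcal N(0,1)|\ge8^{-1/2})>2/3$.

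By (21), $z_s=z+2\sqrt2(\mathrm{Id}-\Pi(x))\mathbf n\beta_s+\mathcal R_s$. The remainder $\mathcal R_s$ is the integrated drift of the difference, plus
$$2\sqrt2\int_0^s(\Pi(x)-\Pi(X))\mathbf n\,d\beta+\sqrt2\int_0^s(\Sigma(X)-\Sigma(Y))\,d(\widetilde B,\xi).$$
For $s\le|z|^2\le1$, we have conditionally
$$\mathbb E|z_s|^2\le C|z|^2,\qquad\mathbb E\operatorname{dist}(X_s,x)^2\le CN|z|^2.$$
The drift has norm at most $L|z_s|+L\sqrt N|\eta|$. Itô's isometry and Lemma 12(a) therefore give the conditional bound $\mathbb E|\mathcal R_\tau|^2\le CN\lambda|z|^4$.

When the level is reached, $z_\tau=\Pi(x)z+\mathcal R_\tau$. By (23) and (24),
$$\mathbb E\big[(|\Pi(x)z|+|\mathcal R_\tau|)\mathbf 1_{|z|\le1}\big]\le CK^C\big(N^{-c\gamma}+N^{5L\gamma-\gamma_1}\big)\zeta\le CK^CN^{-3\gamma_2}\zeta,$$
where $3\gamma_2=\min\{c\gamma,\gamma_1/2\}$. Choose $a$ so small that $K^C\le N^{\gamma_2}$. For large $N_0$, Markov's inequality proves the claim.

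**Step 3: repetition.** An attempt consists of Step 1 followed by repetitions of Step 2, and is abandoned at the first failure. By (22), $C\ell$ consecutive successes bring $|Z|$ below $\varepsilon/4$. From any starting point, an attempt therefore lasts at most $C\ell^2$ and succeeds with probability at least $2^{-C\ell}$. Repeat attempts until one succeeds. ∎

### 6.3 Proof of the Upper Bound in Theorem 1

Let $N\ge N_0$. By Lemma 6 and (22), it suffices to construct a coupling with
$$Q_*\le C\eta^2+N^C\varepsilon|\eta|.\tag{25}$$
If $|\eta|\ge\varepsilon^2$, this follows from (17), because $\kappa(K)=\varepsilon^3$. Suppose then that $|\eta|<\varepsilon^2$. We alternate two phases, starting with the first.

- **Sticky phase.** Couple $W$ and $\widetilde W$ directly by the mixture in $\mathbb R^{Nd}$, with $\mathbf n=Z/|Z|$ and $\alpha=\frac\pi2\varphi(|Z|/|\eta|)$. Here $Z$ is the shortest lift of $X-Y$. Stop when $|Z|=\varepsilon$.
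- **Mode phase.** Run the synchronous mode coupling for one unit of time. Then run the coupling of Proposition 15 until $|Z|\le\varepsilon/4$.

In a sticky phase, the noise of $Z$ is radial and vanishes near $0$. Hence
$$d|Z|\le L\big(|Z|+\sqrt N|\eta|\big)dt+2\sqrt{2\omega}\,d\beta,\qquad|Z|\le2|\eta|+\varepsilon\omega.$$
Since $L\varepsilon^2\le1$, the process $|Z|-|Z|^2/(4\varepsilon)$ has drift at most $3L\sqrt N|\eta|-\omega/\varepsilon$. Over a completed sticky phase it increases by at least $\varepsilon/2$. Over an unfinished one it decreases by at most $\varepsilon/4$.

Let $\mathcal N_T$ count the mode phases begun by time $T$. Summing over the sticky phases gives
$$\frac\varepsilon2\,\mathbb E\mathcal N_T+\frac1\varepsilon\,\mathbb E\int_0^T\omega_t\mathbf 1_{\rm sticky}\,dt\le3L\sqrt N|\eta|T+\frac\varepsilon4.\tag{26}$$
Mode phases thus start at rate at most $6L\sqrt N|\eta|/\varepsilon$. Proposition 15 bounds their conditional mean duration, so
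$$\langle\mathbf 1_{\rm mode}\rangle\le N^C|\eta|/\varepsilon.$$
In a sticky phase, $\mathcal A\le3\omega+4\eta^2$. By (26), $\langle\mathcal A\mathbf 1_{\rm sticky}\rangle\le C\sqrt N\varepsilon|\eta|$. Consequently, $\langle\mathcal A\rangle\le N^C|\eta|/\varepsilon$.

There are three contributions to $\langle\mathcal B\rangle$.

1. The sticky phases contribute at most $C\sqrt N\varepsilon|\eta|$.
2. Over the first unit of time of a mode phase, the expected integral of $\mathcal A$ is at most $C\varepsilon^2$, by (23). These intervals contribute at most $C\sqrt N\varepsilon|\eta|$ in total.
3. At a later time $t$ of a mode phase, (15) can fail only if $X_t$ or $Y_t$ is not good. The system was already in a mode phase at time $t-1$, which is an event of $\mathcal F_{t-1}$. By (13), the contribution is at most $\varepsilon^3\langle\mathbf 1_{\rm mode}\rangle$.

Therefore $\langle\mathcal B\rangle+\kappa(K)\langle\mathcal A\rangle\le N^C\varepsilon|\eta|$. Proposition 13 gives (25). ∎

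## 7 Extensions and Perspectives

- **The constant in the exponent.** Theorem 1 determines the order of the logarithm of the prefactor, but not its leading constant. Corollary 4 locates the critical value of $\log N$ within a factor $\sqrt2$.
- **Other settings.** We work in continuous time on a torus, whereas the sticky bound of [1, 2] concerns Euler schemes on $\mathbb R^d$. Lemma 9 relies on periodicity. We have not treated time discretization or interactions between the $N$ particles.
- **A single observable.** The lower bounds concern a coupling that serves all observables of degree at most $p$. They do not exclude a better coupling tailored to one observable.
- **Cost.** Evaluating $\Sigma$ takes polynomially many operations in $N$, which is $|\eta|^{-o(1)}$ at the scale of Corollary 4. The constants deteriorate with $d$, so we claim no practical gain for large molecular systems.
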